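# Counting Decay Variables in Matrix Control Barrier Functions: Tight Bounds for Continuous Semidefinite Safety Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix control barrier function keeps a state-dependent $p\times p$ matrix positive semidefinite by imposing a linear matrix inequality (LMI) on the control. The condition is sound and complete if, at the boundary, it accepts exactly the controls that satisfy the matrix tangent cone condition. Scalar optimal decay adds one variable to the LMI and is incomplete. The matrix optimal decay of Gessow, Wu, Ames, and Lopez adds $p^2$ variables and is complete. We determine how far this count can be lowered. For $p\ge2$, consider all sound, complete, and strictly feasible LMI conditions, of any order, whose coefficients are continuous functions of the barrier matrix. The least number of added variables is exactly $p(p-1)/2+1$, attained by a scalar weight and a skew-symmetric multiplier. With fewer variables, every sound, strictly feasible, continuous condition rejects some motion along the boundary, and certifying a motion within $\Delta$ of it requires variables that grow at least like $1/\Delta$. Without strict feasibility, any budget of $1\le N\le p^2$ variables suffices, and the least order of the LMI is $\Theta(p^3/(N+p))$. The lower bounds are worst-case statements that arise near states where several eigenvalues vanish together. The exact count also holds for filters designed specifically for one singularity avoidance problem.

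## I. Introduction

Matrix control barrier functions (MCBFs) [2] enforce a constraint $H(x)\succeq0$ through a safety filter that solves a semidefinite program (SDP) at each state. Optimal decay [3], [4] makes the filter less conservative by adding decision variables that govern how fast $H$ may shrink. Gessow, Wu, Ames, and Lopez [1] showed that scalar optimal decay (SOD), with a single weight, rejects some motions along the boundary. Their matrix optimal decay (MOD) is *sound* and *complete*: it accepts exactly the boundary controls that satisfy the tangent cone condition. Its constraint also has continuous coefficients and is strictly feasible on well-posed safe sets, and these two properties yield a continuous controller. For a $p\times p$ barrier, however, MOD uses $p^2$ decay variables. This raises the question of how many variables any formulation with the same four properties must use.

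Known lower bounds do not settle this question. Bounds on semidefinite lifts [5], [6] concern one convex set at a time, whereas each tangent cone of the semidefinite cone is already an LMI with no added variables. Any obstruction must therefore come from describing all of these cones by one continuous formula. Topological obstructions to safety [7], [8] concern whether a safe controller or barrier function exists. The obstruction found here is present even for a fully actuated system with a convex safe set.

In this work, we prove that the answer for $p\ge2$ is $\binom p2+1$. The lower bound allows LMIs of any order and any continuous dependence on $H$, and it does not assume that the variables enter as a multiplier. It is attained by a filter that keeps the safety guarantees of MOD. We then drop strict feasibility and determine, up to a constant factor, the trade-off between the number of variables and the order of the LMI. Both lower bounds use states at which the zero eigenvalue is repeated, so they do not restrict filters designed for systems in which it is always simple.

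Several ingredients come from earlier work. The role of the skew part of the multiplier in cancelling rotations was observed in [1]. Generic smoothness of semialgebraic certificates is the tool that Scheiderer [9] and Fawzi [10] used to rule out semidefinite representations. Our topological lemma is a variant of the results on the optimality of Lam's immersions of Grassmannians [11]–[13]. Chains of faces are a standard obstruction to small lifts [6], and our last construction uses the transitive matrix spaces of [14].

## II. Preliminaries

### A. Notation

Throughout, $p\ge2$. We write $\mathbb S^p$ for the real symmetric $p\times p$ matrices and $\partial\mathcal P$ for those that are positive semidefinite and singular. Matrix spaces carry the inner product $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and a star denotes the adjoint of a linear map. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$, and $[A,K]=AK-KA$. All projectors are orthogonal.

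### B. Matrix Optimal Decay

Consider $\dot x=f(x)+g(x)u$ with $u\in\mathbb R^m$ and $f,g$ smooth. A continuously differentiable $H:\mathbb R^n\to\mathbb S^p$ defines $\mathcal C=\{x: H(x)\succeq0\}$, and its rate $\dot H(x,u)$ is affine in $u$. We call $x$ a *boundary state* if $H(x)\in\partial\mathcal P$. At such a state, the *tangent cone condition* is $\dot H\in T(H)$, where
$$T(H)=\{Z\in\mathbb S^p: V_0^\top ZV_0\succeq0\}\tag{1}$$
and the columns of $V_0$ are an orthonormal basis of $\ker H$. The set $\mathcal C$ is *well-posed* if at every boundary state some input gives $V_0^\top\dot HV_0\succ0$.

Let $\alpha$ be a locally Lipschitz extended class-$\mathcal K$ function, applied spectrally. The MOD condition is
$$\dot H+\Omega^\top\alpha(H)+\alpha(H)\Omega\succeq0,\qquad\Omega\in\mathbb R^{p\times p}.\tag{2}$$
Given a continuous nominal input $u_{\rm nom}$ and $\rho,\omega_d>0$, the MOD filter minimizes $\|u-u_{\rm nom}\|^2+\rho\|\Omega-\frac{\omega_d}2I\|_F^2$ subject to (2). We use three known facts.

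- **(F1)** At a boundary state, (2) holds for some $\Omega$ if and only if $\dot H\in T(H)$ [1, Thm. 1].
- **(F2)** If continuous functions $u(x)$ and $\Omega(x)$ satisfy (2) on a neighborhood of $\mathcal C$, then this feedback renders $\mathcal C$ forward invariant [1, Thm. 2].
- **(F3)** The projection of a continuously varying point onto the solution set of a strictly feasible LMI with continuous coefficients is continuous; see the proof of [2, Thm. 1].

### C. LMI Rules

To allow for every alternative to (2), we keep only the requirement that the constraint be an LMI with continuous data.

**Definition 1.** An *LMI rule* of order $d$ with $N$ decay variables is a map
$$M(H;Z,\theta)=C_H+\mathcal A_H(Z)+\mathcal D_H(\theta)\in\mathbb S^d,$$
where $C_H\in\mathbb S^d$ and the linear maps $\mathcal A_H:\mathbb S^p\to\mathbb S^d$ and $\mathcal D_H:\mathbb R^N\to\mathbb S^d$ depend continuously on $H\in\partial\mathcal P$. The rule *certifies* $Z$ at $H$ if $M(H;Z,\theta)\succeq0$ for some $\theta$. It is

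- *sound* if, at every $H$, it certifies only elements of $T(H)$;
- *complete* if, at every $H$, it certifies every element of $T(H)$;
- *strictly feasible at $H$* if $M(H;Z,\theta)\succ0$ for some $(Z,\theta)$, and *strictly feasible* if this holds at every $H$.

A filter applies the rule with $Z=\dot H(x,u)$. Block diagonal $M$ covers several simultaneous LMIs, including side constraints on $\theta$. Every auxiliary variable of the constraint counts toward $N$.

## III. Skew Optimal Decay: Sound and Complete

We first restrict the multiplier to $\Omega=\frac\omega2I+K$ with $K^\top=-K$. Condition (2) becomes
$$\dot H+\omega\,\alpha(H)+[\alpha(H),K]\succeq0,\tag{3}$$
which has order $p$ and $\binom p2+1$ decay variables. The following lemma shows that the rest of the multiplier can be absorbed at bounded cost.

**Lemma 1.** *For every $A\succeq0$ and $\Omega\in\mathbb R^{p\times p}$ there are $\omega\ge\omega_d$ and a skew-symmetric $K$ such that*
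$$\omega A+[A,K]\succeq\Omega^\top A+A\Omega,\qquad \tfrac14(\omega-\omega_d)^2+\|K\|_F^2\le3\|\Omega-\tfrac{\omega_d}2I\|_F^2.$$

*Proof.* Work in an orthonormal basis in which $A=\operatorname{diag}(a_i)$, and write $\Omega=\frac{\omega_d}2I+S+K'$ with $S$ symmetric and $K'$ skew. Define the skew matrix
$$K''_{ij}=\frac{\sqrt{a_i}-\sqrt{a_j}}{\sqrt{a_i}+\sqrt{a_j}}\,S_{ij},$$
with $K''_{ij}=0$ when $a_i=a_j=0$. Then $\|K''\|_F\le\|S\|_F$ and $[A,K'']_{ij}=(\sqrt{a_i}-\sqrt{a_j})^2S_{ij}$. Hence
$$SA+AS=[A,K'']+2A^{1/2}SA^{1/2}\preceq[A,K'']+2\|S\|_2A.$$
Taking $\omega=\omega_d+2\|S\|_2$ and $K=K'+K''$ gives the first inequality. The left side of the second is at most $3\|S\|_F^2+2\|K'\|_F^2\le3\|S+K'\|_F^2$. ∎

The *skew filter* is
$$\min_{u,\ \omega\ge\omega_d,\ K=-K^\top}\ \|u-u_{\rm nom}\|^2+\rho\big(\tfrac14(\omega-\omega_d)^2+\|K\|_F^2\big)\quad\text{subject to (3)}.\tag{4}$$

**Theorem 1.** *Condition (3), with or without the bound $\omega\ge\omega_d$, is a sound, complete, and strictly feasible LMI rule. If $\mathcal C$ is well-posed, then the minimizer of (4) is continuous on a neighborhood of $\mathcal C$ and renders $\mathcal C$ forward invariant. At each $x\in\mathcal C$, the optimal value of (4) is at most three times that of the MOD filter.*

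*Proof.* Soundness follows from (F1), since (3) is a special case of (2). Completeness follows from (F1) and Lemma 1 with $A=\alpha(H)$, and the same lemma gives the cost bound.

If $H\succ0$, or if $H\in\partial\mathcal P$ and $V_0^\top\dot HV_0\succ0$, then (3) holds strictly for $K=0$ and all large $\omega$, by a Schur complement. Thus the rule is strictly feasible. Under well-posedness, (4) is strictly feasible on $\mathcal C$, and hence on a neighborhood of $\mathcal C$. Now (F3), after rescaling the variables, gives continuity, and (F2) gives invariance. ∎

The recovery constraint $\frac12(\Omega+\Omega^\top)\succeq\beta I$ of [1] reduces here to $\omega\ge2\beta$, so it needs no second matrix inequality.

## IV. Fewer Variables: Sound but Incomplete

We now show that no variable in (3) can be spared, even if the LMI is redesigned and enlarged. The argument has two parts. First, a dual certificate for a generic inequality $v^\top Zv\ge0$ is necessarily sensitive to the whole vector $Zv$, so the decay variables must compensate for rotations of $\ker H$. Second, this compensation cannot be arranged continuously with fewer variables.

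### A. Generic Certificates

**Lemma 2.** *For every linear map $\mathcal A:\mathbb S^p\to\mathbb S^d$ there is an open dense set $\mathcal O\subset\mathbb R^p$ such that, for all $v\in\mathcal O$, $Y\succeq0$, and $Z\in\mathbb S^p$,*
$$\mathcal A^*(Y)=vv^\top\ \text{ and }\ Y\mathcal A(Z)=0\quad\Longrightarrow\quad Zv=0.$$

*Proof.* Write $Y=LL^\top$ with $L\in\mathbb R^{d\times d}$. The implication fails at $v$ exactly when some $(L,Z)$ satisfies
$$\mathcal A^*(LL^\top)=vv^\top,\qquad\mathcal A(Z)L=0,\qquad Zv\ne0.\tag{5}$$
The set of such $v$ is semialgebraic, so it either is nowhere dense or contains an open ball. Suppose it contains a ball. Semialgebraic relations admit semialgebraic selections, and semialgebraic functions are smooth outside a nowhere dense set [10, Thms. 4 and 6]. Hence (5) has a smooth solution $(L(v),Z(v))$ near some point $\bar v$.

Fix $\bar Z=Z(\bar v)$. For all $v$ near $\bar v$,
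$$v^\top\bar Zv=\operatorname{tr}\big(L(v)^\top\mathcal A(\bar Z)L(v)\big).$$
The right side has zero derivative at $\bar v$, because $\mathcal A(\bar Z)L(\bar v)=0$. The left side has gradient $2\bar Z\bar v\ne0$, a contradiction. We may therefore take $\mathcal O$ to be the complement of the closure of the exceptional set. ∎

### B. A Topological Obstruction

Let $r=\lfloor p/2\rfloor$ and fix $v_0\ne0$. Let $\mathcal G$ be the Grassmannian of rank-$r$ projectors $P$ with $Pv_0=0$. For $P\in\mathcal G$, define
$$\mathcal E_P=\{\omega P+[P,K]:\ \omega\in\mathbb R,\ K^\top=-K\}.$$
These are the rates obtained by scaling and rotating $P$. In the splitting $\ker P\oplus\operatorname{range}P$, they are the symmetric matrices with diagonal blocks $0$ and $\omega I$ and an arbitrary cross block. They form a vector bundle $\mathcal E$ over $\mathcal G$.

The next lemma is of the same type as the nonimmersion results in [12], [13]. We prove it directly because we need it for projectors with a prescribed null vector, which will later be placed in $\mathcal O$.

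**Lemma 3.** *If there are injective linear maps $\mathcal E_P\to\mathbb R^N$ depending continuously on $P\in\mathcal G$, then $N\ge\binom p2+1$.*

*Proof.* Let $\mathcal N_P$ be the space of skew matrices commuting with $P$. It is the kernel of $(\omega,K)\mapsto\omega P+[P,K]$, so $\mathcal E\oplus\mathcal N$ is trivial of rank $\binom p2+1$. For both $p=2r$ and $p=2r+1$,
$$q:=\operatorname{rank}\mathcal N=\binom r2+\binom{p-r}2=r(p-1-r)=\dim\mathcal G.$$
Suppose that $N\le\binom p2$. Then $\mathcal E\oplus\mathcal Q$ is trivial for a bundle $\mathcal Q$ of rank less than $q$. For $p=2$ this is impossible, as $q=0$. For $p\ge3$, the Whitney product formula [15] gives $w(\mathcal N)=w(\mathcal E)^{-1}=w(\mathcal Q)$ for the total Stiefel–Whitney classes, so $w_q(\mathcal N)=0$. This top class counts, modulo two, the zeros of any section transverse to the zero section. It therefore suffices to find a section of $\mathcal N$ with exactly one zero, at which its derivative is injective.

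Choose an orthonormal basis $a_1,b_1,\dots,a_r,b_r$, with one further vector $c$ if $p$ is odd, such that $v_0$ is parallel to $b_1+\dots+b_r$. Define the skew matrix $K_0$ by $K_0a_j=jb_j$, $K_0b_j=-ja_j$, and $K_0c=0$. With $R=2P-I$, set
$$\sigma(P)=K_0+RK_0R\in\mathcal N_P.$$

We have $\sigma(P)=0$ if and only if $RK_0=-K_0R$. In that case $R$ commutes with $K_0^2$, so it preserves each plane $\operatorname{span}(a_j,b_j)$ and the line through $c$. Then $Rv_0=-v_0$ gives $Rb_j=-b_j$ for every $j$, anticommutation gives $Ra_j=a_j$, and $\operatorname{rank}P=r$ gives $Rc=-c$. This $R$ does anticommute with $K_0$, so $\sigma$ has exactly one zero.

A tangent vector $\dot R$ at this zero satisfies $\dot Rv_0=0$ and $\dot RR=-R\dot R$. If the derivative of $\sigma$ vanishes on it, then differentiating $R\sigma=RK_0+K_0R$ gives $\dot RK_0=-K_0\dot R$. As before, $\dot R$ preserves the planes and the line, and $\dot Rb_j=\dot Ra_j=0$. Anticommutation with $R$ gives $\dot Rc=0$. Hence $\dot R=0$. ∎

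### C. The Lower Bound

**Theorem 2.** *Consider a sound LMI rule, of any order, that is strictly feasible at $H=0$ and has $N\le\binom p2$ decay variables. There are $H\in\partial\mathcal P$ of rank $\lfloor p/2\rfloor$, a rate $Z$ with $V_0^\top ZV_0=0$, and $c_0>0$ such that, for all $Z'$ and $\theta$,*
$$M(H;Z',\theta)\succeq0\quad\Longrightarrow\quad\|Z'-Z\|_F\,(1+\|\theta\|)\ge c_0.\tag{6}$$
*In particular, the rule is not complete. The same holds if the rule is defined and sound only on a neighborhood of $0$ in $\partial\mathcal P$.*

*Proof. Step 1: bounded dual certificates.* By strict feasibility and continuity, there are $Z_*,\theta_*$ and $\eta>0$ with $M(H;Z_*,\theta_*)\succeq\eta I$ for all $H$ near $0$. For such $H$, and for $X\succeq0$ with $HX=0$, define the convex set
$$\mathcal Y(H,X)=\{Y\succeq0:\ \mathcal A_H^*(Y)=X,\ \mathcal D_H^*(Y)=0,\ \langle C_H,Y\rangle\le0\}.$$
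Soundness gives $\langle X,Z\rangle\ge0$ whenever $M(H;Z,\theta)\succeq0$. A strictly feasible SDP that is bounded below has an attained dual with the same value, so $\mathcal Y(H,X)$ is nonempty. Each of its elements satisfies
$$\langle Y,M(H;Z,\theta)\rangle\le\langle X,Z\rangle\quad\text{for all }Z,\theta.\tag{7}$$
In particular,
$$\eta\operatorname{tr}Y\le\langle X,Z_*\rangle.\tag{8}$$

Apply Lemma 2 to $\mathcal A_0$, and choose $v_0\ne0$ and $\delta>0$ so that $\mathcal O$ contains the closed ball of radius $\delta$ about $v_0$. Use this $v_0$ to define $\mathcal G$. For $P\in\mathcal G$, set $v_i=v_0+\delta(I-P)e_i$ for $i=1,\dots,p$, where the $e_i$ are the standard basis vectors. Then $v_0,\dots,v_p$ lie in $\mathcal O$, span $\ker P$, and depend continuously on $P$. For small $\varepsilon>0$, let
$$\Gamma_\varepsilon=\Big\{\Big(P,\sum_{i=0}^pY_i\Big):\ P\in\mathcal G,\ Y_i\in\mathcal Y(\varepsilon P,v_iv_i^\top)\Big\}.$$
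By (8) and continuity, $\Gamma_\varepsilon$ is compact. Its fibers over $\mathcal G$ are nonempty and convex.

*Step 2: the certificates detect every element of $\mathcal E_P$.* Fix $Y_*\in\mathcal Y(0,I)$. For $Y\in\mathbb S^d$, define the linear map
$$\Psi_Y:\mathbb S^d\to\mathbb R^{d\times d}\times\mathbb R,\qquad\Psi_Y(M)=(YM,\langle Y_*,M\rangle).$$
We claim that, for all small $\varepsilon$, the map $\Psi_Y\mathcal A_{\varepsilon P}$ is injective on $\mathcal E_P$ for every $(P,Y)\in\Gamma_\varepsilon$.

Otherwise, take counterexamples along a sequence $\varepsilon\to0$. By (8), a subsequence converges. The limit consists of $P\in\mathcal G$, matrices $Y_i\succeq0$ with $\mathcal A_0^*(Y_i)=v_iv_i^\top$, and $S\in\mathcal E_P$ of unit norm, such that
$$\Big(\sum_iY_i\Big)\mathcal A_0(S)=0,\qquad\operatorname{tr}S=\langle Y_*,\mathcal A_0(S)\rangle=0.$$
Since $\ker\sum_iY_i=\bigcap_i\ker Y_i$, we have $Y_i\mathcal A_0(S)=0$ for each $i$. Lemma 2 gives $Sv_i=0$, so $S$ vanishes on $\ker P$ and is a multiple of $P$. Its trace is zero, so $S=0$, a contradiction. Fix an $\varepsilon$ for which the claim holds.

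*Step 3: the decay variables miss a direction.* For $(P,Y)\in\mathcal G\times\mathbb S^d$, define
$$\Phi_{P,Y}=\mathcal D_{\varepsilon P}^*\Psi_Y^*\Psi_Y\mathcal A_{\varepsilon P}:\ \mathcal E_P\to\mathbb R^N.$$
The pairs at which this map is injective form an open set. By Cellina's approximate selection theorem [16, Ch. 1, Sec. 12], every open neighborhood of a compact subset of $\mathcal G\times\mathbb S^d$ with nonempty convex fibers contains the graph of a continuous map $P\mapsto Y(P)$. If $\Phi_{P,Y}$ were injective on all of $\Gamma_\varepsilon$, the maps $\Phi_{P,Y(P)}$ would thus contradict Lemma 3. Hence $\Phi_{P,Y}(S)=0$ for some $(P,Y)\in\Gamma_\varepsilon$ and some nonzero $S\in\mathcal E_P$.

*Step 4: the rejected rate.* Put $H=\varepsilon P$. Replacing $S$ by $-S$ if necessary, assume that $\tau:=\langle Y_*,\mathcal A_H(S)\rangle\ge0$. Define the linear functional
$$\ell(M)=\langle\Psi_Y\mathcal A_H(S),\Psi_Y(M)\rangle=\langle Y\mathcal A_H(S),YM\rangle+\tau\langle Y_*,M\rangle.$$
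Step 3 gives $\ell\circ\mathcal D_H=0$, and Step 2 gives $\ell(\mathcal A_H(S))>0$. We can therefore choose a real multiple $Z$ of $S$ such that $\ell(M(H;Z,\theta))=-1$ for all $\theta$. Since $Z\in\mathcal E_P$, we have $V_0^\top ZV_0=0$.

Suppose that $M=M(H;Z',\theta)\succeq0$, and let $\Delta=\|Z'-Z\|_F$. By taking $c_0\le1$ we may assume $\Delta\le1$. Below, $c_1,c_2,c_3$ are positive constants independent of $(Z',\theta)$. For $X=\sum_iv_iv_i^\top$ we have $\langle X,Z\rangle=0$, so summing (7) over $i$ gives $\langle Y,M\rangle\le\|X\|_F\Delta$. Writing $YM=Y^{1/2}(Y^{1/2}M^{1/2})M^{1/2}$, we obtain
$$\|YM\|_F^2\le\|Y\|_2\|M\|_2\langle Y,M\rangle\le c_1\Delta(1+\|\theta\|).$$
Because $\tau\langle Y_*,M\rangle\ge0$, it follows that
$$-c_2\sqrt{\Delta(1+\|\theta\|)}\le\ell(M)\le-1+c_3\Delta.$$
Since $\Delta\le\sqrt{\Delta(1+\|\theta\|)}$, this proves (6) with $c_0=\min\{1,(c_2+c_3)^{-2}\}$. ∎

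Theorems 1 and 2 together give the exact count.

**Corollary 1.** *The least number of decay variables in a sound, complete, and strictly feasible LMI rule is $\binom p2+1$.*

### D. Filters Designed for One System

A designer may let the LMI depend on the full state and on the dynamics. This does not avoid the bound at a state where the input has full authority over the kernel block.

**Corollary 2.** *Let $x_0$ be a boundary state with $k=\dim\ker H(x_0)\ge2$, and suppose that $u\mapsto V_0^\top\dot H(x_0,u)V_0$ maps onto $\mathbb S^k$. Consider an LMI in $(u,\theta)\in\mathbb R^m\times\mathbb R^N$ whose coefficients are continuous in $x$ and which is strictly feasible at $x_0$. If, at every boundary state near $x_0$, it admits exactly the inputs with $\dot H\in T(H)$, then $N\ge\binom k2+1$.*

*Proof.* Partition $H(x)$ according to the fixed splitting $\ker H(x_0)\oplus\operatorname{range}H(x_0)$. Near $x_0$ we have $H_{11}\succ0$. Define
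$$W=\begin{bmatrix}I\\-H_{11}^{-1}H_{10}\end{bmatrix},\qquad\Sigma=W^\top HW\in\mathbb S^k.$$
Then $\Sigma(x_0)=0$, $\ker H=W\ker\Sigma$, and $H\succeq0$ if and only if $\Sigma\succeq0$. Also $\dot W^\top HW=0$, so $\dot\Sigma=W^\top\dot HW$. The tangent cone conditions for $H$ and $\Sigma$ therefore agree.

The surjectivity assumption makes $\Sigma$ a submersion at $x_0$, so it has a continuous local right inverse $X\mapsto x(X)$ with $x(0)=x_0$. For $X$ near $0$, the linear part of $u\mapsto\dot\Sigma(x(X),u)$ has a right inverse $\mathcal R_X$ that is continuous in $X$. Let $u_*$ be a strictly feasible input at $x_0$, and substitute
$$x=x(X),\qquad u=u_*+\mathcal R_X\big(Z-\dot\Sigma(x(X),u_*)\big)$$
into the LMI. This input gives $\dot\Sigma=Z$. The result is a rule for $k\times k$ matrices that is sound and complete near $X=0$ and strictly feasible at $0$, so Theorem 2 applies. ∎

## V. Filter Invasiveness

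For SOD, the weight needed to certify a nearly tangential motion can diverge [1, Prop. 2]. Inequality (6) shows that the same divergence occurs for every sound, strictly feasible rule with at most $\binom p2$ variables. It also separates the optimal costs of the filters as the decay penalty is reduced.

**Proposition 1.** *Consider the matrix integrator $\dot H=U$ and a rule as in Theorem 2. At the state $H$ of that theorem, take the nominal input to be $Z$. For any nominal value $\theta_d$, there are $c,C>0$ such that, for all $\rho\in(0,1]$,*
$$\min_{M(H;U,\theta)\succeq0}\ \|U-Z\|_F^2+\rho\|\theta-\theta_d\|^2\ \ge\ c\sqrt\rho,$$
*while the optimal value of the skew filter (4) is at most $C\rho$.*

*Proof.* Put $\Delta=\|U-Z\|_F$ and $t=\|\theta-\theta_d\|$. By (6), $\Delta(1+t)\ge c':=c_0/(1+\|\theta_d\|)$. If $t\le1$, the cost is at least $(c'/2)^2$. If $t>1$, it is at least $2\sqrt\rho\,\Delta t\ge c'\sqrt\rho$. For (4), completeness provides a certificate for $U=Z$ that does not depend on $\rho$. ∎

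## VI. Rules Without Strict Feasibility: Trading Variables for Order

Strict feasibility entered Theorem 2 through the existence and boundedness of dual certificates. Without it, a block of the LMI can switch off by vanishing identically, and variables can be exchanged for rows. The following theorem gives the rate of exchange.

**Theorem 3.** *For $1\le N\le p^2$, let $d(p,N)$ be the least order of a sound and complete LMI rule with at most $N$ decay variables, with no strict feasibility required. Then*
$$\frac{p^3}{40(N+p)}\le d(p,N)\le\frac{6p^3}{N+p}.$$

### A. Construction

*Proof of the upper bound.* Let $s=\lceil N/(2p-1)\rceil$, so that $1\le s\le p$. Following [14, Thm. 1.2], let $\mathcal W$ be the space of $p\times p$ matrices whose entries along each diagonal are a polynomial of degree less than $s-1$ in the row index. For $s=1$ this means $\mathcal W=\{0\}$. Then $\dim\mathcal W\le(s-1)(2p-1)\le N-1$.

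By the Vandermonde determinant, a nonzero matrix orthogonal to $\mathcal W$ has at least $s$ nonzero entries on its uppermost nonzero diagonal. These give a nonsingular triangular submatrix, so its rank is at least $s$. Consequently, for independent $x_1,\dots,x_j$ with $j<s$, the map $\Theta\mapsto(\Theta x_1,\dots,\Theta x_j)$ on $\mathcal W$ is onto. Otherwise, some nonzero matrix $\sum_iy_ix_i^\top$ would be orthogonal to $\mathcal W$.

Let $\lambda_1\le\dots\le\lambda_p$ be the eigenvalues of $H$, and put $\lambda_{p+1}=\lambda_p+1$. Split $\{1,\dots,p\}$ into $\lceil p/s\rceil$ intervals $[a,b]$ of at most $s$ integers. For each interval, let $G_b$ be the positive part of $\lambda_{b+1}I-H$ and impose
$$G_b\big(Z+\Theta H+H\Theta^\top+\omega(H+\lambda_aI)\big)G_b\succeq0.\tag{9}$$
The variables $\omega\in\mathbb R$ and $\Theta\in\mathcal W$ are shared by all blocks, and the coefficients are continuous in $H$.

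Let $k=\dim\ker H\ge1$. Blocks with $b<k$ have $G_b=0$. Blocks with $a>k$ have $\lambda_a>0$, so for any fixed $Z$ and $\Theta$ they hold for all large $\omega$. In the remaining block, $a\le k\le b$, so $\lambda_a=0$ and $\operatorname{range}G_b=\ker H\oplus Q$. Here $Q$ is spanned by at most $b-k<s$ eigenvectors with positive eigenvalues.

Restricting this block to $\ker H$ gives $Z\in T(H)$, which proves soundness. Conversely, given $Z\in T(H)$, choose $\Theta\in\mathcal W$ with $\Theta Hy=-Zy$ for all $y\in Q$. This cancels the coupling between $\ker H$ and $Q$, and a large $\omega$ makes the part on $Q$ positive definite. The rule is therefore complete. Its order is $p\lceil p/s\rceil\le2p^2/s$, and $3ps\ge N+p$ gives the bound. ∎

### B. A Matching Lower Bound

For subspaces $F\subset E\subset\mathbb R^p$, write
$$\mathcal S(E,F)=\{Z\in\mathbb S^p: y^\top Zz=0\text{ for all }y\in E,\ z\in F\},\qquad\mathcal S(E)=\mathcal S(E,E).$$
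The following lemma records how the faces of $T(H)$ appear in the LMI.

**Lemma 4.** *Consider a sound and complete rule with $N$ decay variables, and let $H\in\partial\mathcal P$ have kernel $E$. There are subspaces $W_F\subset\mathbb R^d$, nondecreasing in $F\subset E$, such that*
$$\mathcal Z_F=\{Z\in\mathbb S^p:\mathcal A_H(Z)W_F=0\}$$
*is contained in $\mathcal S(E,F)$ and has codimension at most $N$ in it.*

*Proof.* Consider the positive semidefinite matrices $M(H;Z,\theta)$ with $Z\in T(H)\cap\mathcal S(E,F)$, and let $W_F$ be their common kernel. It is nondecreasing in $F$. These matrices form a nonempty convex set, so one of them, $M_0=M(H;Z_0,\theta_0)$, has kernel exactly $W_F$.

If $\mathcal A_H(Z)W_F=0$, then $M_0\pm t\mathcal A_H(Z)\succeq0$ for small $t>0$. By soundness, both forms $Z_0\pm tZ$ are positive semidefinite on $E$. Their sum has $F$ in its null space, so each of them does. Thus $Z\in\mathcal S(E,F)$.

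Conversely, every $Z\in\mathcal S(E,F)$ is a difference of two elements of $T(H)\cap\mathcal S(E,F)$, as one sees by adding a large multiple of the projector onto $F^\perp$. Both elements are certified, by completeness. Subtracting their LMIs gives $(\mathcal A_H(Z)+\mathcal D_H(\theta))W_F=0$ for some $\theta$. The map $Z\mapsto\mathcal A_H(Z)|_{W_F}$ therefore has rank at most $N$ on $\mathcal S(E,F)$. ∎

We use this lemma to show that kernels of sufficiently different dimensions must be handled by different parts of the LMI.

*Proof of the lower bound.* Fix a sound and complete rule of order $d$ with at most $N$ decay variables, and an integer $s\ge1$. Call a pair of subspaces $U\subset\mathbb R^d$ and $\mathcal L\subset\mathcal S(\ker H)$ *admissible at $H$* if $\mathcal A_H(Z)U=0$ for all $Z\in\mathcal L$. Its *score* is
$$\dim U-\tfrac1s\big(\dim\mathcal S(\ker H)-\dim\mathcal L\big).$$
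Let $\mu(H)$ be the largest score at $H$, and let $\mu_k$ be the least value of $\mu(H)$ over all $H$ with $\dim\ker H=k$. Only finitely many scores are possible, and $0\le\mu_k\le d$. We claim that
$$\mu_{k+s}\ge\mu_k+k-2N/s\qquad(1\le k\le p-s).\tag{10}$$

Let $E=\ker H$ have dimension $k+s$, and split it orthogonally as $E'\oplus E''$ with $\dim E'=k$. Adding $t>0$ times the projector onto $E''$ to $H$ gives a matrix with kernel $E'$. Take optimal pairs at these matrices, and pass to a sequence $t\to0$ along which the subspaces have constant dimensions and converge. By continuity, we obtain $U\subset\mathbb R^d$ and a subspace $\mathcal L\subset\mathcal S(E')$ of codimension $\kappa$ such that
$$\mathcal A_H(Z)U=0\ \text{ for all }Z\in\mathcal L,\qquad\dim U-\kappa/s\ge\mu_k.$$
With $W_F$ and $\mathcal Z_F$ from Lemma 4 at $H$, the pair $(U+W_E,\ \mathcal L\cap\mathcal Z_E)$ is admissible at $H$. We bound the two terms of its score.

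For $Z\in\mathcal S(E')$, let $\pi(Z):E'\to E''$ be the corresponding block of $Z$. The map $\pi$ is onto the space of linear maps $E'\to E''$. Let $\gamma$ be the codimension of $\pi(\mathcal L)$ in that space. Since $\mathcal S(E)\subset\ker\pi$, the sum $\mathcal L+\mathcal S(E)$ has codimension at least $\gamma$ in $\mathcal S(E')$. Hence $\mathcal L\cap\mathcal S(E)$ has codimension at most $\kappa-\gamma$ in $\mathcal S(E)$, and Lemma 4 gives
$$\dim\mathcal S(E)-\dim(\mathcal L\cap\mathcal Z_E)\le\kappa-\gamma+N.\tag{11}$$

For $F\subset E'$, let $\widehat F\subset E'$ be the common kernel of the maps in $\pi(\mathcal L\cap\mathcal Z_F)$. Because
$$\mathcal L\cap\mathcal Z_F=\{Z\in\mathcal L:\mathcal A_H(Z)(U+W_F)=0\},$$
the space $\widehat F$ is determined by $U+W_F$. A matrix $Z\in\mathcal S(E')$ lies in $\mathcal S(E,F)$ exactly when $\pi(Z)F=0$. Lemma 4 therefore gives $F\subset\widehat F$ and
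$$s(k-\dim F)-\gamma-N\le\dim\pi(\mathcal L\cap\mathcal Z_F)\le s(k-\dim\widehat F).$$
Thus $\dim\widehat F\le\dim F+(\gamma+N)/s$.

Start from $F=\{0\}$ and, as long as $\widehat F\ne E'$, enlarge $F$ by one vector of $E'$ outside $\widehat F$. Each step changes $\widehat F$, so it strictly enlarges $U+W_F$. The process takes at least $k-(\gamma+N)/s$ steps, and hence
$$\dim(U+W_E)\ge\dim U+k-(\gamma+N)/s.\tag{12}$$
Subtracting $1/s$ times (11) from (12) cancels $\gamma$ and proves (10).

Now take $s=\lfloor4N/p\rfloor+1$, so that $2N/s\le p/2$. Applying (10) with $k=p-js$ for $1\le j\le p/(2s)$ gives
$$d\ge\mu_p\ge\sum_{j\ge1}\max\{p/2-js,\,0\}\ge\frac{p^2}{8s}-\frac p4.$$
The last inequality holds because the trapezoid rule overestimates the integral of a convex function. Lemma 4 at $H=0$ with $F=E=\mathbb R^p$ shows that $\mathcal A_0$ is injective, so also $d\ge p$. Together these bounds give $d\ge p^2/(10s)$, and $s\le4(N+p)/p$ finishes the proof. ∎

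**Remark 1.** Among sound and complete rules, the least total size $N+d$ is $\Theta(p^2)$ with strict feasibility and $\Theta(p^{3/2})$ without it. The rules (9) serve to show that the lower bound is tight. Since (F3) does not apply to them in general, we make no claim about continuity or invariance for the resulting filters.

Table I shows that Corollary 1 fails if completeness, continuity, or strict feasibility is removed.

**Table I.** Sound conditions, with scalar bounds on $\omega$ not counted in the order.

| Condition | Decay variables | Order | Missing property |
|---|---|---|---|
| SOD [4] | $1$ | $p$ | completeness |
| Kernel condition (1) | $0$ | at most $p$ | continuity |
| Rule (9) with $s=1$ | $1$ | $p^2$ | strict feasibility |
| MOD [1] | $p^2$ | $p$ | none |
| Skew decay (3) | $\binom p2+1$ | $p$ | none |

## VII. Singularity Avoidance for a Formation

### A. System Setup

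Consider $p$ velocity-controlled agents in $\mathbb R^p$. Their positions relative to a fixed anchor are the columns of $J\in\mathbb R^{p\times p}$, and $\dot J=U$. To keep the formation from flattening, we use the singular value barrier that [1] applies to a manipulator Jacobian,
$$H(J)=JJ^\top-\bar\sigma^2I,\qquad\bar\sigma>0.$$
The input $U=J$ gives $\dot H=2JJ^\top\succ0$ on $\mathcal C$, so $\mathcal C$ is well-posed and Theorem 1 applies.

### B. Required Number of Variables

At $J=\bar\sigma I$ we have $H=0$, and $\dot H=\bar\sigma(U+U^\top)$ ranges over all of $\mathbb S^p$. Corollary 2 applies with $k=p$. Hence $\binom p2+1$ variables are necessary and sufficient for a sound, complete, and strictly feasible LMI filter with continuous coefficients, even one designed for this system alone.

For $p=3$ the count is four, compared with nine for MOD. To see what goes wrong with three, remove the variable $K_{12}$ from (3) and take a state with $H=\varepsilon e_1e_1^\top$, $\varepsilon>0$. Turning the formation about the third axis at unit rate preserves its singular values and gives $\dot H=\varepsilon(e_1e_2^\top+e_2e_1^\top)$. The left side of (3) then has $(2,2)$ entry $0$ and $(1,2)$ entry $\varepsilon$ for all values of the remaining variables, so the motion is rejected. By Corollary 2, no continuous state-dependent choice of three variables restores completeness while keeping soundness and strict feasibility, however large the LMI.

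## VIII. Conclusion

For $p\ge2$, a sound, complete, and strictly feasible LMI rule with continuous coefficients needs $\binom p2+1$ decay variables, and a scalar weight with a skew multiplier attains this number. The variable count of matrix optimal decay can thus be reduced by about one half and no further within this class. Below the threshold, every sound and strictly feasible rule shows the divergence known for scalar decay. Without strict feasibility, a budget of $1\le N\le p^2$ variables requires, and suffices with, an LMI of order $\Theta(p^3/(N+p))$. It remains open to find the exact count for underactuated systems that do not meet the surjectivity assumption of Corollary 2.

## References

[1] S. G. Gessow, A. Wu, A. D. Ames, and B. T. Lopez, "Optimal decay matrix control barrier functions: Soundness and completeness for matrix safety constraints," arXiv:2610.18675, 2026.

[2] P. Ong, Y. Xu, R. M. Bena, F. Jabbari, and A. D. Ames, "Matrix control barrier functions," arXiv:2508.11795, 2025.

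[3] J. Zeng, B. Zhang, Z. Li, and K. Sreenath, "Safety-critical control using optimal-decay control barrier function with guaranteed point-wise feasibility," in *Proc. American Control Conference*, 2021.

[4] S. G. Gessow, P. Ong, A. D. Ames, and B. T. Lopez, "High-order matrix control barrier functions: Well-posedness and feasibility via matrix relative degree," arXiv:2604.03450, 2026.

[5] J. Gouveia, P. A. Parrilo, and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Math. Oper. Res.*, vol. 38, no. 2, pp. 248–264, 2013.

[6] H. Fawzi, J. Gouveia, P. A. Parrilo, J. Saunderson, and R. R. Thomas, "Lifting for simplicity: Concise descriptions of convex sets," arXiv:2002.09788, 2020.

[7] M. D. Kvalheim and D. E. Koditschek, "Necessary conditions for feedback stabilization and safety," arXiv:2106.00215, 2021.

[8] M. de Sa and A. D. Ames, "Topological obstructions to the existence of control barrier functions," arXiv:2603.18422, 2026.

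[9] C. Scheiderer, "Spectrahedral shadows," *SIAM J. Appl. Algebra Geom.*, vol. 2, no. 1, pp. 26–44, 2018.

[10] H. Fawzi, "The set of separable states has no finite semidefinite representation except in dimension $3\times2$," arXiv:1905.02575, 2019.

[11] K. Y. Lam, "A formula for the tangent bundle of flag manifolds and related manifolds," *Trans. Amer. Math. Soc.*, vol. 213, pp. 305–314, 1975.

[12] H. Hiller and R. E. Stong, "Immersion dimension for real Grassmannians," *Math. Ann.*, vol. 255, no. 3, pp. 361–367, 1981.

[13] R. E. Stong, "Immersions of real flag manifolds," *Proc. Amer. Math. Soc.*, vol. 88, pp. 708–710, 1983.

[14] K. R. Davidson, L. W. Marcoux, and H. Radjavi, "Transitive spaces of operators," arXiv:0706.2449, 2007.

[15] J. W. Milnor and J. D. Stasheff, *Characteristic Classes*. Princeton University Press, 1974.

[16] J.-P. Aubin and A. Cellina, *Differential Inclusions*. Springer, 1984.
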